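# The Exact GLRT for Adaptive Detection of Gaussian Signals in a Known Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian signal of unknown covariance, confined to a known $r$-dimensional subspace of $\mathbb C^N$, is to be detected in noise of unknown covariance from $K_P$ primary and $K_S$ secondary measurements. For $r>1$, the generalized likelihood ratio (GLR) has so far been approximated by alternating maximization, without a guarantee of global optimality. We show that the exact GLR is given by a convex program in one $r\times r$ matrix whenever an ancillary eigenvalue is at most $K_S/(K_S+2K_P)$. The likelihood then has a single stationary point, and no larger constant guarantees this. An analogous sharp result holds when the scale between the channels is unknown. When $N$, $K_P$ and $K_S$ grow proportionally and $r=o(N)$, the convex program is exact with probability tending to one, at every signal strength, on both sides of the line $K_P+K_S=2N$. Spurious local maxima disappear above this line and can occur below it. For arbitrary data and known scale, the program gives the log-GLR per measurement to within $r$, while an error below a small constant times $r$ is NP-hard to achieve.

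## I. Introduction

Adaptive detection from a primary and a secondary channel goes back to Kelly [3]. His generalized likelihood ratio test (GLRT) was later carried over to channels that differ by an unknown scale [4], and to range-spread subspace signals [5], [6]. In these *first-order* models the signal enters the mean. In *second-order* models it enters the covariance, and the early adaptive detectors were of the estimate-and-plug type [7], [8]. Besson *et al.* [9] obtained the exact second-order GLRT for a rank-one signal and known scale.

Orlando, Ricci and Scharf [1] organized the subject into eight problems and derived exact GLRTs for six. The other two are the second-order, known-subspace problems in the homogeneous environment (SO-KS-HE) and the partially-homogeneous environment (SO-KS-PHE). For these, Theorems 4 and 6 of [1] treat the likelihood with a regression matrix held fixed, and that matrix is updated in alternation. The companion paper [2] accordingly describes both detectors as approximate GLRTs. A recent extension to jammers [10] also uses suboptimal estimates. We know of no earlier result on the global maximum for general $r$ and $K_P$.

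A similar obstacle is familiar in statistics. The Behrens–Fisher likelihood can be multimodal, although this becomes rare for large samples of fixed dimension [11], and a globally convergent algorithm exists for it [12]. There the two samples share a mean vector. Here they share a regression matrix, and their covariances obey a semidefinite ordering.

The aim of this paper is to maximize the two remaining likelihoods of [1] over all parameters at once. We keep the parametrization of [1], [9] and reduce the problem to a maximum-volume problem. Relaxing such problems by an enclosing ellipsoid is due to Khachiyan [13], and the rounding argument in Theorem 2 is Nikolov's [14]. The main new step is a diagonal lower bound, available at every stationary point, which shows when the relaxation is exact.

### A. A preview of the paper

- *Known scale.* Under a condition on an ancillary statistic, the GLR is given by a convex program and the iteration of [1] converges to the global maximum (Theorem 1).
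- *Arbitrary data.* The error of the convex program is bounded (Theorem 2), and the order of the bound is optimal unless P = NP (Theorem 3).
- *Unknown scale.* Theorem 4 is the counterpart of Theorem 1. Both conditions for the absence of spurious maxima are sharp (Theorem 5).
- *Large dimensions.* For data drawn from the model, the convex program is exact with high probability even where these conditions fail (Theorem 6).

### B. Notation

We write $\dagger$ for the conjugate transpose, $\preceq$ for the semidefinite order, $\|\cdot\|$ for the spectral norm, and $\langle H\rangle$ for the column space of $H$. Divided differences are written $g[s,s']$ and $g[s,s',t]$, with derivatives at repeated nodes. Throughout,

$$K=K_P+K_S,\qquad a=\frac{K_P}{K},\qquad b=\frac{K_S}{K},\qquad n=N-r,\qquad \theta=\frac{b}{2-b}=\frac{K_S}{K_S+2K_P}.$$

For a scalar function $h$ we put $h^\sharp(t)=th'(t)-ah(t)$, so that $(t^{-a}h)'=t^{-a-1}h^\sharp$.

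## II. Two Problems in Adaptive Subspace Detection

### A. Second-order models

The columns of $Z_P\in\mathbb C^{N\times K_P}$ and $Z_S\in\mathbb C^{N\times K_S}$ are independent, zero-mean, circular Gaussian vectors. The secondary columns have covariance $\gamma R$. The primary columns have covariance

$$R\quad\text{under }H_0,\qquad\qquad R+HR_sH^\dagger\quad\text{under }H_1. \tag{1}$$

The matrix $H\in\mathbb C^{N\times r}$ is known and has rank $r$, while $R\succ0$ and $R_s\succeq0$ are unknown. The scale $\gamma>0$ is known in the first problem and unknown in the second.

We assume $1\le r<N\le K_S$ and $K_P\ge1$. The case $r=N$ with known scale is [1, Theorem 4]. A nonsingular change of coordinates does not alter the GLR, so we take $H=[I_r\ \ 0]^T$. Subscripts 1 and 2 refer to the first $r$ and the last $n$ coordinates.

### B. Interpretations and important statistics

- $S_P=Z_PZ_P^\dagger$ and $S_S=Z_SZ_S^\dagger\succ0$ are the scatter matrices. The matrix $S(t)=S_S+tS_P$ pools them, with weight $t$ on the primary channel.
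- $F(t)=(H^\dagger S(t)^{-1}H)^{-1}$ is the Schur complement of $S_{22}(t)$ in $S(t)$.
- $D=Z_{P,2}^\dagger S_{S,22}^{-1}Z_{P,2}$ has eigenvalues $\delta_1\ge\dots\ge\delta_{K_P}\ge0$ and, with probability one, rank $\min(n,K_P)$. The law of $\gamma D$ does not depend on $R$, $R_s$ or $\gamma$.
- $\nu(t)=\sum_j t\delta_j/(1+t\delta_j)$ is strictly increasing. The function $\phi(t)=\log\det S_{22}(t)-na\log t$ satisfies $t\phi'(t)=\nu(t)-na$.

Block elimination and the matrix inversion lemma give

$$F(t)=A+t\,C(I+tD)^{-1}C^\dagger, \tag{2}$$

where $A=F(0)\succ0$ and $C=Z_{P,1}-S_{S,12}S_{S,22}^{-1}Z_{P,2}$. In particular, $F'(t)\succeq0$.

## III. Second-Order Detectors: Derivations

Following [1], let $\beta=R_{22}^{-1}R_{21}$ and $R_{1.2}=R_{11}-R_{12}\beta$. Put

$$B=\begin{bmatrix}I_r\\-\beta\end{bmatrix},\qquad X=(K\gamma R_{1.2})^{-1},\qquad Y=\big(K(R_{1.2}+R_s)\big)^{-1}.$$

The constraint on the parameters is $0\prec Y\preceq\gamma X$. Maximizing the log-likelihood $L_1$ over $R_{22}$ leaves $-L_1/K=N\log(e\pi/K)+\phi(\gamma)+J$, where

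$$J=\operatorname{Tr}(XB^\dagger S_SB+YB^\dagger S_PB)-b\log\det X-a\log\det Y-r. \tag{3}$$

Write $X=MM^\dagger$ and $Y=MTM^\dagger$, with $T=\operatorname{diag}(t_i)$ and $0<t_i\le\gamma$. Let $m_i$ and $w_i$ be the columns of $M$ and of $W=BM$. Then

$$J=\sum_{i=1}^r\big[w_i^\dagger S(t_i)w_i-a\log t_i-1\big]-\log|\det M|^2. \tag{4}$$

The lower block of each $w_i$ is free. Minimizing over it, and then over the length of $m_i$, shows that the minimum of $J$ is

$$v(\gamma)=\min_{M,\ 0<t_i\le\gamma}\Big\{\sum_{i=1}^r\log\big(t_i^{-a}\,m_i^\dagger F(t_i)m_i\big)-\log|\det M|^2\Big\}. \tag{5}$$

Under $H_0$ every $t_i$ equals $\gamma$, and Hadamard's inequality gives the minimum $v_0(\gamma)=\log\det(\gamma^{-a}F(\gamma))$. The two log-GLRs, divided by $K$, are therefore

$$\Lambda(\gamma)=v_0(\gamma)-v(\gamma),\qquad \Lambda_{\rm PHE}=\min_{\gamma>0}(\phi+v_0)-\min_{\gamma>0}(\phi+v).$$

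The minimum of $\phi+v_0$ is given by [1, Theorem 1]. What remains is the nonconvex problem (5).

### A. Known subspace $\langle H\rangle$, known $\gamma$

Consider the convex program

$$u(\gamma)=\max\big\{\log\det Q:\ 0\prec Q\preceq t^{-a}F(t)\ \text{ for all }0<t\le\gamma\big\}. \tag{6}$$

Hadamard's inequality, applied to $M^\dagger QM$, shows that $u(\gamma)\le v(\gamma)$.

Program (6) is tractable. If $t_0\le\gamma$ satisfies $t_0^{-a}A\succeq\gamma^{-a}F(\gamma)$, the constraints with $t<t_0$ are redundant. Since $F$ is nondecreasing, keeping only a geometric grid of ratio $e^{\varepsilon/r}$ in $[t_0,\gamma]$ changes the value by at most $\varepsilon$. This leaves a determinant maximization problem [15] with $O(1+r\varepsilon^{-1}\log(\gamma/t_0))$ linear matrix inequalities of size $r$.

Call $(\beta,X,Y)$ *stationary* if $\beta$ minimizes $J$ given $(X,Y)$, and $(X,Y)$ minimizes $J$ given $\beta$. Because $J$ is strictly convex in each block, this is the usual first-order condition. Every local maximum of the likelihood satisfies it. Let $\lambda>0$ be the least eigenvalue of $S_S$. Then

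$$J\ge\big[\lambda\operatorname{Tr}\big(X(I+\beta^\dagger\beta)\big)-\log\det X\big]+a\sum_i\log\frac{\gamma}{t_i}-ra\log\gamma-r, \tag{7}$$

so the sublevel sets of $J$ are compact.

The alternating maximization of [1] minimizes $J$ over the two blocks in turn. Its values decrease to a limit, and passing to the limit in the two optimality inequalities shows that every accumulation point is stationary. Hence *the iteration converges to the global maximum from any start whenever the stationary point is unique*.

**Lemma 1.** *At a stationary point, $M$ can be chosen so that $W^\dagger S_SW=\operatorname{diag}(s_i)$ and $W^\dagger S_PW=\operatorname{diag}(p_i)$, with*

$$s_i+t_ip_i=1,\qquad t_ip_i\le a,\qquad t_ip_i=a\ \text{ if }t_i<\gamma. \tag{8}$$

*Moreover, for every $t\ge0$,*

$$M^\dagger F(t)M=\operatorname{diag}(s_i+tp_i)-(tI-T)\,\Omega(t)\,(tI-T), \tag{9}$$

*where $\Omega(t)=W^\dagger Z_PD(I+tD)^{-1}Z_P^\dagger W$.*

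*Proof.* The first assertion is a form of [1, Theorem 4]. Take a basis in which $B^\dagger S_SB$ and $B^\dagger S_PB$ are diagonal. Deleting the off-diagonal entries of $X$ and $Y$ preserves the constraint and the trace in (3). By Hadamard's inequality it lowers $J$, unless both matrices are already diagonal. Optimality of the length of $w_i$ and of $t_i$ in (4) then gives (8).

Optimality of $\beta$ means that the lower block of $S(t_i)w_i$ vanishes. The lower block of $S(t)W$ is therefore $G=Z_{P,2}Z_P^\dagger W(tI-T)$. Now (9) follows from the identities

$$W^\dagger S(t)W=M^\dagger F(t)M+G^\dagger S_{22}(t)^{-1}G,\qquad Z_{P,2}^\dagger S_{22}(t)^{-1}Z_{P,2}=D(I+tD)^{-1}.\qquad\blacksquare$$

Given a stationary point and $\tau\ge\gamma$, call smooth functions $h_1,\dots,h_r$ a *tangent minorant* on $(0,\tau]$ if

$$M^\dagger F(t)M\succeq\operatorname{diag}(h_i(t))\ \text{ on }(0,\tau],\qquad h_i(t_i)=1,\qquad h_i'(t_i)=p_i.$$

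Call the minorant *single-crossing* if, for each $i$, $h_i^\sharp(s)\ge0$ implies $h_i^\sharp(t)>0$ for $s<t\le\tau$.

**Lemma 2.** *Suppose a stationary point has a tangent minorant such that each $t^{-a}h_i(t)$ has its strict minimum over $(0,\gamma]$ at $t_i$. Then the point is the unique minimizer of $J$, and $u(\gamma)=v(\gamma)$. Every single-crossing tangent minorant has this property.*

*Proof.* The matrix $Q=M^{-\dagger}T^{-a}M^{-1}$ is feasible in (6). By (4) and (8), $\log\det Q=J$. Thus $J\le u\le v\le J$.

Let $(\tilde M,\tilde T)$ describe any minimizer, normalized as in Lemma 1. Then $\tilde m_k^\dagger Q\tilde m_k\le\tilde t_k^{-a}$ and $\det(\tilde M^\dagger Q\tilde M)=\det\tilde T^{-a}$. Equality in Hadamard's inequality forces $\tilde M^\dagger Q\tilde M=\tilde T^{-a}$. With $U=M^{-1}\tilde M$,

$$0=\tilde m_k^\dagger\big(\tilde t_k^{-a}F(\tilde t_k)-Q\big)\tilde m_k\ \ge\ \sum_i|U_{ik}|^2\big(\tilde t_k^{-a}h_i(\tilde t_k)-t_i^{-a}\big).$$

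Hence $U_{ik}=0$ unless $t_i=\tilde t_k$, that is, $TU=U\tilde T$. Together with $U^\dagger T^{-a}U=\tilde T^{-a}$, this makes $U$ unitary. The two minimizers thus share $X$ and $Y$, and hence $\beta$.

The last assertion follows from (8), since $h_i^\sharp(t_i)=t_ip_i-a$. ∎

**Theorem 1.** *Suppose that*

$$\gamma\delta_1\le\frac{K_S}{K_S+2K_P}. \tag{10}$$

*Then the likelihood under $H_1$ has exactly one stationary point. It is the global maximum, alternating maximization converges to it from any start, and*

$$\Lambda(\gamma)=v_0(\gamma)-u(\gamma).$$

*Proof.* Put $\bar\gamma=\theta/\delta_1\ge\gamma$ and take any stationary point. Since $D(I+tD)^{-1}\preceq\delta_1(1+t\delta_1)^{-1}I$, we have $\Omega(t)\preceq\delta_1(1+t\delta_1)^{-1}\operatorname{diag}(p_i)$. By (9), the functions

$$h_i(t)=s_i+tp_i-\frac{p_i\delta_1(t-t_i)^2}{1+t\delta_1} \tag{11}$$

form a tangent minorant. Differentiation gives

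$$h_i'(t)=p_i\frac{(1+t_i\delta_1)^2}{(1+t\delta_1)^2},\qquad (h_i^\sharp)'(t)=h_i'(t)\Big(b-\frac{2t\delta_1}{1+t\delta_1}\Big). \tag{12}$$

The last factor is positive exactly when $t<\bar\gamma$. So $h_i^\sharp$ is strictly increasing on $(0,\bar\gamma]$ if $p_i>0$, and it equals $-a$ if $p_i=0$. The minorant is single-crossing on $(0,\bar\gamma]$, and Lemma 2 applies. ∎

Condition (10) can be checked before any optimization, and its probability does not depend on the signal. When it holds with $\gamma=1$, the SO-KS-HE GLRT is

$$\log\det F(1)-u(1)\ \underset{H_0}{\overset{H_1}{\gtrless}}\ \eta, \tag{13}$$

where $\eta$ is the detection threshold. A change of coordinates that preserves $\langle H\rangle$ shifts both terms equally. Such a change can turn $R$ into $I_N$, so (13) has a constant false alarm rate.

The next two theorems concern arbitrary data.

**Theorem 2.** *Let $d=\min(r,K_P)$. For all data with $S_S\succ0$,*

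$$0\le v(\gamma)-u(\gamma)\le\log\frac{d^d}{d!}<d.$$

*In particular, (13) is always the exact GLRT if $r=1$ or $K_P=1$.*

*Proof.* See Appendix A. ∎

**Theorem 3.** *There is a constant $\kappa>0$ such that, given rational $H$, $Z_P$ and $Z_S$, computing $\Lambda(1)$ to additive error $\kappa r$ is NP-hard. This holds even when $K_P=K_S=N$.*

*Proof.* See Appendix B. ∎

Unless P = NP, then, the SO-KS-HE GLR has no efficiently computable formula valid for all data.

### B. Known subspace $\langle H\rangle$, unknown $\gamma$

Here we assume $\min(n,K_P)>Na$, the condition used in [1] for the corresponding first-order detector. Then $\phi(\gamma)-ra\log\gamma$ tends to infinity as $\gamma\to0$ and as $\gamma\to\infty$. By (7), the sublevel sets of $\phi+J$ are compact.

Call a point *jointly stationary* if it is stationary for its own $\gamma$ and

$$\nu(\gamma)+\sum_it_ip_i=Na. \tag{14}$$

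Equation (14) says that the derivative of $\phi+J$ vanishes when $\gamma$ and $Y$ are scaled together. Thus local maxima of the likelihood, and accumulation points of the alternating maximization, are jointly stationary. By (8), all such points have $\gamma\in[\gamma_-,\gamma_+]$, where

$$\nu(\gamma_-)=na,\qquad\nu(\gamma_+)=Na.$$

For fixed $\beta$, the ratios $\mu_i=p_i/s_i$ are fixed, and (8) gives $t_ip_i=\min\{a,\gamma\mu_i/(1+\gamma\mu_i)\}$. The left side of (14) is then strictly increasing in $\gamma$. So the stationary point that [1, Theorem 6] confines to an interval is always unique. The following results let $\beta$ vary as well.

**Lemma 3.** *Let a stationary point for $\gamma_1$ have a single-crossing tangent minorant on $(0,\tau]$. Let $\mathcal I\subset(0,\tau]$ be an interval containing $\gamma_1$ on which the $h_i$ are positive and*

$$\psi(\gamma)=\nu(\gamma)-na+\sum_i\min\{0,\ h_i^\sharp(\gamma)/h_i(\gamma)\}$$

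*is strictly increasing. Then $\psi(\gamma_1)=\nu(\gamma_1)+\sum_it_ip_i-Na$, and for $\gamma\in\mathcal I\setminus\{\gamma_1\}$,*

$$(\phi+v)(\gamma)>(\phi+v)(\gamma_1)+\psi(\gamma_1)\log(\gamma/\gamma_1).$$

*Proof.* Let $q_i(\gamma)=\min_{0<t\le\gamma}t^{-a}h_i(t)$, which is positive on $\mathcal I$. The matrix $M^{-\dagger}\operatorname{diag}(q_i(\gamma))M^{-1}$ is feasible in (6). Hence

$$\phi+v\ \ge\ \phi+\sum_i\log q_i-\log|\det M|^2,$$

with equality at $\gamma_1$ by Lemma 2. By single crossing, the derivative of the right side with respect to $\log\gamma$ is $\psi$. That side is therefore strictly convex in $\log\gamma$, which gives the inequality. The value of $\psi(\gamma_1)$ follows from (8) and single crossing. ∎

**Theorem 4.** *Let $\bar\gamma=\theta/\delta_1$ and suppose that*

$$\nu(\bar\gamma)=\sum_j\frac{\theta\delta_j}{\delta_1+\theta\delta_j}\ \ge\ \frac{(N-1)K_P}{K}. \tag{15}$$

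*Then there is exactly one jointly stationary point. It is the global maximum, and alternating maximization converges to it from any start. The function $\phi+u$ is strictly convex in $\log\gamma$ on $(0,\bar\gamma]$, and*

$$\Lambda_{\rm PHE}=\max\Big\{0,\ \min_{\gamma>0}(\phi+v_0)-\min_{0<\gamma\le\bar\gamma}(\phi+u)\Big\}. \tag{16}$$

*Proof.* See Appendix C. ∎

Under (15), the SO-KS-PHE GLRT compares (16) with a threshold. The condition involves only the ratios $\delta_j/\delta_1$, whose law is free of all unknown parameters. The next theorem shows that neither condition can be weakened.

**Theorem 5.** *Fix $Z_{P,2}$ and $Z_{S,2}$. Suppose that $\gamma$ is known and (10) fails, or that $\gamma$ is unknown and (15) fails. Then, with positive conditional probability under either hypothesis, the likelihood under $H_1$ has a local maximum that is not global.*

*Proof.* See Appendix D. ∎

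### C. Known subspace $\langle H\rangle$, large dimensions

Conditions (10) and (15) guard against the worst possible $A$ and $C$. Typical data allow much more.

**Theorem 6.** *Let $K\to\infty$ with*

$$K_P/K\to a_\infty\in(0,1),\qquad N/K\to c\in[0,1-a_\infty),\qquad c\ne\tfrac12,\qquad r/K\to0.$$

*If the scale is unknown, assume also that $c>0$. Let the data follow (1) with any $R\succ0$, $R_s\succeq0$ and $\gamma>0$, all of which may depend on $K$. With probability tending to one, the following hold.*

1. *The maximum likelihood (ML) estimate under $H_1$ is unique. For known scale, $u(\gamma)=v(\gamma)$. For unknown scale, $u=v$ on $[\gamma_-,\gamma_+]$, and $\phi+u$ is strictly convex in $\log\gamma$ there.*
2. *If $c<1/2$, the ML estimate is the only stationary point (the only jointly stationary point, for unknown scale). Alternating maximization converges to it from any start.*
3. *If $c>1/2$, the ML estimate of $R_s$ is nonsingular, and the ML estimate of an unknown scale is $\gamma_-$.*

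*Assertion 2 fails for $c>1/2$. Under $H_0$, with known scale and fixed $r$, the probability of a non-global local maximum is then bounded away from zero as $K\to\infty$.*

*Proof.* See Appendix E. ∎

## IV. Conclusions

The two second-order, known-subspace GLRs that were approximated in [1] are given exactly by the convex program (6), under conditions that can be read from the signal-free coordinates. The same conditions are sharp for ruling out spurious maxima. In large dimensions the convex program is exact with high probability even when $K<2N$, where alternating maximization can be trapped. Theorem 3 shows that some restriction on the data is unavoidable for known scale, unless P = NP.

Theorem 6 does not cover the critical ratio $c=1/2$, or $r$ proportional to $K$. We also do not claim that (10) is necessary for $u=v$. Detection performance has not been studied here.

## Appendix A: Proof of Theorem 2

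A congruence of $F$ shifts $u$ and $v$ equally. Since $C$ has rank at most $d$, by (2) we may assume $F=\operatorname{diag}(F_d,I_{r-d})$. Let $u_d$ and $v_d$ be the values of (6) and (5) for $F_d$. Block-diagonal choices give

$$u\ge u_d-(r-d)a\log\gamma,\qquad v\le v_d-(r-d)a\log\gamma.$$

It remains to bound $v_d-u_d$, which we do as in [14].

Let $\mathcal K$ be the compact set of all $m\in\mathbb C^d$ with $m^\dagger F_d(t)m\le t^a$ for some $t\in(0,\gamma]$. By (5), $e^{-v_d}$ is the largest value of $|\det M|^2$ over matrices with columns in $\mathcal K$.

Let $P$ maximize $\log\det$ over the convex hull of $\{mm^\dagger:m\in\mathcal K\}$. First-order optimality gives $m^\dagger P^{-1}m\le d$ on $\mathcal K$. Hence $(dP)^{-1}$ is feasible in (6), and $u_d\ge-\log(d^d\det P)$.

Write $P=E[mm^\dagger]$ for a finitely supported law on $\mathcal K$, and draw the columns of $M$ independently from that law. The Cauchy–Binet formula gives $E|\det M|^2=d!\det P$. Thus $v_d\le-\log(d!\det P)$. ∎

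## Appendix B: Proof of Theorem 3

Let $V\in\{0,1\}^{r\times N}$ have full row rank, and let $\mu$ be the largest absolute value of an $r\times r$ minor. By [16, Theorem 6], approximating $\mu$ within a factor $e^{\kappa_0r}$ is NP-hard for some constant $\kappa_0>0$.

Fix an integer $q\ge2$. Take $H=V^T$, $Z_S=\operatorname{diag}(q^{-j})$ and $Z_P=\operatorname{diag}(q^{j})$, with $1\le j\le N$. Then $a=1/2$ and

$$t^{1/2}F(t)^{-1}=\sum_j\omega_j(t)V_jV_j^T,\qquad \omega_j(t)=\Big(\sqrt t\,q^{2j}+\frac1{\sqrt t\,q^{2j}}\Big)^{-1},$$

where $V_j$ is the $j$th column of $V$. So the set $\mathcal K$ of Appendix A consists of the vectors $\sum_j\alpha_j\omega_j(t)^{1/2}V_j$ with $\|\alpha\|\le1$ and $0<t\le1$.

Taking $t=q^{-4j}$ shows that $V_j/\sqrt2\in\mathcal K$. On the other hand, for every $t$,

$$\sum_j\omega_j(t)\le\tfrac12+2(q^{-1}+q^{-3}+\cdots)\le\tfrac12+\tfrac4q.$$

By the Cauchy–Schwarz inequality, every element of $\mathcal K$ is a combination of the $V_j$ whose coefficients have $\ell_1$ norm at most $(1/2+4/q)^{1/2}$. Multilinearity of the determinant now gives

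$$2^{-r}\mu^2\le e^{-v(1)}\le2^{-r}\mu^2(1+8/q)^r.$$

The input has polynomial size, and $\det F(1)$ is computable in polynomial time. An estimate of $\Lambda(1)$ within $\kappa r$ therefore places $\log\mu$ in an interval of length at most $(\kappa+4/q)r$. Choose $\kappa=\kappa_0/3$ and $q\ge12/\kappa_0$. ∎

## Appendix C: Proof of Theorem 4

Take a stationary point for some $\gamma_1\le\bar\gamma$, with the minorant (11). Each $h_i$ is nondecreasing, and

$$h_i(0)=s_i-t_i^2p_i\delta_1\ge b-a\theta>0.$$

By (12), on $(0,\bar\gamma]$ the function $\rho=th_i'/h_i$ satisfies

$$t\rho'=\rho\Big(1-\rho-\frac{2t\delta_1}{1+t\delta_1}\Big)\ge\rho(a-\rho).$$

So $\min\{0,\rho-a\}$ is nondecreasing, and Lemma 3 applies with $\mathcal I=(0,\bar\gamma]$. Since $\gamma_1$ was arbitrary, $\phi+v=\phi+u$ is strictly convex in $\log\gamma$ on $\mathcal I$. By Lemma 3 and Theorem 1, at most one jointly stationary point has $\gamma\le\bar\gamma$.

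Next consider the strictly increasing function

$$\nu_0(t)=t\frac{d}{dt}\log\det S(t)=\nu(t)+t\operatorname{Tr}\big(F(t)^{-1}F'(t)\big).$$

If a jointly stationary point has $R_s=0$, that is $T=\gamma I$, then (9) and (14) give $\nu_0(\gamma)=Na$. This determines $\gamma$, and then $\beta$ and $X$. There is thus at most one such point.

Suppose now that a jointly stationary point has scale $\gamma_0>\bar\gamma$. By (14) and (15), $\sum_it_ip_i<a$. Then (8) forces $R_s=0$, and therefore

$$\nu_0(\bar\gamma)<\nu_0(\gamma_0)=Na. \tag{17}$$

Any other jointly stationary point must have $R_s\ne0$ and scale $\gamma\le\bar\gamma$. Choose an index with $t_i<\gamma$ at that point, and put $f(t)=m_i^\dagger F(t)m_i$. Then $f^\sharp(t_i)=0$.

By (2), $f$ is a constant plus a nonnegative combination of the functions $t/(1+t\delta_j)$. As in (12), $f^\sharp$ is nondecreasing on $(0,\bar\gamma]$, so $f^\sharp(\bar\gamma)\ge0$. Since $F'\succeq0$, it follows that $\bar\gamma\operatorname{Tr}(F(\bar\gamma)^{-1}F'(\bar\gamma))\ge a$. With (15) this gives $\nu_0(\bar\gamma)\ge Na$, contradicting (17).

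The jointly stationary point is therefore unique. Either its scale is at most $\bar\gamma$, or it has $R_s=0$ and $\Lambda_{\rm PHE}=0$. Formula (16) holds in both cases. ∎

## Appendix D: Proof of Theorem 5

Put $\chi(\gamma)=\phi(\gamma)-(r-1)a\log\gamma$. If the scale is known, let $\gamma_1$ be that scale. Otherwise let $\gamma_1$ be the unique minimizer of $\chi$, which solves $\nu(\gamma_1)=(N-1)a$. In both cases $\gamma_1>\bar\gamma=\theta/\delta_1$.

Let $e$ be a unit eigenvector of $D$ for $\delta_1$, and let $\alpha>1$. Take $A=I_r$. Let the first row of $C$ be $\sqrt{(\alpha-1)\delta_1}\,e^\dagger$ and the other rows zero. Then

$$F(t)=\operatorname{diag}(f(t),1,\dots,1),\qquad f(t)=\frac{1+\alpha t\delta_1}{1+t\delta_1}.$$

Let $\tau=\min_it_i$, which is a continuous function of the parameters. In (5) use $F(t_i)\succeq F(\tau)$, $t_i\le\gamma$ and Hadamard's inequality. The least value of $\phi+J$ for given $\tau\le\gamma$ is then

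$$\log\big(\tau^{-a}f(\tau)\big)+\chi(\gamma).$$

It is attained with diagonal $M$ and $T=\operatorname{diag}(\tau,\gamma,\dots,\gamma)$.

The function $tf'/f$ has a single peak, at $t\delta_1=\alpha^{-1/2}$, of height $(\sqrt\alpha-1)/(\sqrt\alpha+1)$. For $\alpha=\theta^{-2}$, the peak is at $\bar\gamma$ and has height $a$, so $t^{-a}f$ is strictly decreasing.

For slightly larger $\alpha$, there are $\tau_1<\tau_2<\gamma_1$ near $\bar\gamma$ such that $t^{-a}f$ increases on $(\tau_1,\tau_2)$, decreases elsewhere, and is smaller at $\gamma_1$ than at $\tau_1$. Consequently

$$\min(\phi+J)\ <\ \min_{\tau\le\tau_2}(\phi+J)\ <\ \min_{\tau=\tau_2}(\phi+J). \tag{18}$$

The middle minimum is thus attained at a local minimizer that is not global.

By (7), only scales in a fixed compact interval matter for nearby $(A,C)$. On the corresponding range of $t$, a small perturbation of $(A,C)$ replaces $F$ by a matrix between $e^{-\varepsilon}F$ and $e^\varepsilon F$. Each term of (18) then changes by at most $r\varepsilon$. So (18) holds on an open set of $(A,C)$, and this set has positive conditional probability. ∎

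## Appendix E: Proof of Theorem 6

Rescale the secondary data and change coordinates, preserving $\langle H\rangle$, so that the true parameters satisfy

$$\gamma=1,\qquad\beta=0,\qquad R_{22}=I,\qquad R_{1.2}+R_s=I.$$

Put $\Sigma=R_{1.2}$, so that $0\prec\Sigma\preceq I$. All estimates below are uniform in $\Sigma$. In Steps 1 and 2, $a$ and $b$ denote their limits. The $o(1)$ difference from the finite-sample values is absorbed by the strict margins used in Step 4.

### Step 1: the limit of $F$

For $t\in[0,2]$ define $\xi\ge0$, $x$ and $y$ by

$$x=\frac{\xi}{1+\xi},\qquad y=\frac{t\xi}{1+t\xi},\qquad bx+ay=c. \tag{19}$$

Since $c<b$, the solution is unique and smooth in $t$. For $c>0$ we have $x'<0<y'$, and $x=y=c$ at $t=1$.

We use two standard facts about independent Wishart matrices [17], [18]:

- With probability tending to one, $\delta_1$ is bounded by a constant.
- For each $t$, $\nu(t)/K\to ay(t)$ in probability.

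The second is Wachter's law. To see it in the form (19), put $\xi_K=\operatorname{Tr}S_{22}(t)^{-1}$. The Sherman–Morrison formula and concentration of quadratic forms give leverages $\xi_K/(1+\xi_K)+o_P(1)$ for secondary columns and $t\xi_K/(1+t\xi_K)+o_P(1)$ for primary columns. All the leverages sum to $n$, and the primary ones sum to $\nu(t)$.

Condition on $Z_{P,2}$ and $Z_{S,2}$. Then $A$ is Wishart with $K_S-n$ degrees of freedom and covariance $\Sigma$. In an eigenbasis of $D$, the columns of $C$ are independent of each other and of $A$, with laws $\mathcal{CN}(0,I+\delta_j\Sigma)$. By (2), the conditional mean of $F(t)$ is

$$(K_S-n+\nu(t))\,\Sigma+t(K_P-\nu(t))\,I.$$

For a unit vector $e$, the variable $e^\dagger F(t)e$ is a sum of at most $K$ independent exponential variables with means at most 2. Apply Bernstein's inequality on a $1/4$-net of the sphere, of size at most $9^{2r}$. Since $r=o(K)$, we obtain

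$$F(t)/K=g_0(t)\Sigma+g_1(t)I+\Delta(t),\qquad g_0=b(1-x),\quad g_1=at(1-y), \tag{20}$$

with $\|\Delta(t)\|\to0$ in probability for each $t$.

Equation (2) also gives $\|F^{(5)}(t)\|\le120\,\delta_1^4(1+\delta_1)\|F(1)\|$. So $\Delta^{(5)}$ is bounded with probability tending to one. Finite differences on a fixed, arbitrarily fine grid then show that

$$\epsilon:=\max_{0\le j\le4}\ \sup_{0\le t\le2}\|\Delta^{(j)}(t)\|\to0\quad\text{in probability}.$$

### Step 2: the scalar limit problem

For $\sigma\in[0,1]$ let $f_\sigma=\sigma g_0+g_1$. We claim that

$$0\le t\le1,\quad x+y\le1,\quad f_\sigma^\sharp(t)=0\quad\Longrightarrow\quad(f_\sigma^\sharp)'(t)>0. \tag{21}$$

If $c=0$, then $f_\sigma=\sigma b+at$ and $(f_\sigma^\sharp)'=ab$. A zero at $t=0$ requires $\sigma=0$, and the derivative there is again $ab$. So let $c>0$ and $t>0$.

Write $\bar x=1-x$ and $\bar y=1-y$, and let a dot denote $t\,d/dt$. Put

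$$\zeta=\frac{ay\bar y}{ay\bar y+bx\bar x},\qquad z=\frac{(1-\sigma)ay\bar y}{\sigma c+(1-\sigma)ay}.$$

Differentiating (19) gives $\dot\xi=-\zeta\xi$, $\dot x=-\zeta x\bar x$ and $\dot y=(1-\zeta)y\bar y$. It follows that

$$\dot\zeta=\zeta(1-\zeta)\big[(1-2y)(1-\zeta)+(1-2x)\zeta\big],\qquad\dot z=z(1-2y-z)(1-\zeta).$$

Since $f_\sigma=(\sigma c+(1-\sigma)ay)/\xi$,

$$\rho:=\dot f_\sigma/f_\sigma=\zeta+(1-\zeta)z\ \ge\ \zeta. \tag{22}$$

At a zero of $f_\sigma^\sharp=(\rho-a)f_\sigma$ we have $(1-\zeta)(1-z)=b$ and $(1-\zeta)z=a-\zeta$. Substituting in $\dot\rho=(1-z)\dot\zeta+(1-\zeta)\dot z$ gives

$$\dot\rho=ab-2ay(1-\zeta)^2-2bx\zeta^2=\frac{ab\,\Xi}{(ay\bar y+bx\bar x)^2},$$

where

$$\Xi=b^2x^2\bar x^2(1-2y)+a^2y^2\bar y^2(1-2x)+2abxy\,(\bar x\bar y-x\bar x^2-y\bar y^2).$$

We have $y\le x$, $x+y\le1$ and $c\ne1/2$, so $y<1/2$.

If $x\le1/2$, the first term of $\Xi$ is positive and the second is nonnegative. The third is also nonnegative, because $x\bar x^2+y\bar y^2\le(\bar x+\bar y)/4\le\bar x\bar y$.

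If $x>1/2$, apply $ay<b\bar x$, which restates $c<b$, to the first two terms. This gives

$$\begin{aligned}\frac{\Xi}{aby}&>\bar xx^2(1-2y)+\bar x\bar y^2(1-2x)+2x(\bar x\bar y-x\bar x^2-y\bar y^2)\\&=(1-x-y)\big[2x(x-y)^2+\bar x(x+\bar y)\big]\ \ge0.\end{aligned}$$

This proves (21).

For $c>0$, the sum $x+y$ is an affine function of $y$. As $t$ runs from 0 to 1, it moves monotonically from $c/b<1$ to $2c$. Set $t_*=1$ if $c<1/2$. If $c>1/2$, let $t_*\in(0,1)$ be the point where $x+y=1$. By (21) and compactness, there are $\tau\in(t_*,2)$ and $\kappa_1>0$ such that

$$\max\{|f_\sigma^\sharp(t)|,\ (f_\sigma^\sharp)'(t)\}\ge\kappa_1\qquad(0\le t\le\tau,\ 0\le\sigma\le1). \tag{23}$$

If $c>1/2$, take $\tau<1$. On $(t_*,1)$ we have $y\bar y-x\bar x=(x-y)(x+y-1)>0$, so $\zeta>a$. Integrating (22) and using continuity at $t=1$, we find $\tau'\in(1,2)$ and $\kappa_2>0$ such that

$$t^{-a}f_\sigma(t)\ge t_*^{-a}f_\sigma(t_*)+\kappa_2\qquad(\tau\le t\le\tau',\ 0\le\sigma\le1). \tag{24}$$

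### Step 3: a tangent minorant close to the limit

This step is deterministic, and its constants do not depend on $r$. Take any stationary point for any $\gamma\le2$. Let $E$ be the matrix with columns $e_i=m_i/\|m_i\|$.

We first record a bound. Suppose that a matrix kernel $G(s,s')$ and its derivatives $\partial_sG$, $\partial_{s'}G$, $\partial_s\partial_{s'}G$ have norm at most $\lambda$ on $[0,2]^2$. Then

$$\text{the off-diagonal part of }\big[e_i^\dagger G(t_i,t_k)e_k\big]_{i,k}\text{ has norm at most }10\lambda\|E\|^2. \tag{25}$$

To prove this, expand $G(t_i,t_k)$ from $(0,0)$ by the fundamental theorem of calculus in each variable. Each integrand has the form $\Pi E^\dagger G_*E\Pi'$, where $\|G_*\|\le\lambda$ and $\Pi,\Pi'$ are diagonal 0–1 matrices. The total weight is $1+2+2+4=9$. Deleting the diagonal costs at most $\lambda\le\lambda\|E\|^2$.

Define kernels $\Delta_0(s,s')$ and $\Delta_1(s,s')$ by

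$$g_0(s)\Delta_0+g_1(s)\Delta_1=\Delta(s),\qquad g_0[s,s']\Delta_0+g_1[s,s']\Delta_1=\Delta[s,s'].$$

The determinant of this system is $g_0(s)g_0(s')\,(g_1/g_0)[s,s']$. It is bounded away from zero. Indeed, $g_0\ge b-c$, and $g_1/g_0$ has positive derivative, since it equals $c/(bx)-1$ for $c>0$ and $at/b$ for $c=0$. Hence (25) applies with $\lambda=O(\epsilon)$ to $\Delta_1$. It also applies, uniformly in $t\in[0,2]$, to

$$G_t(s,s')=\Delta[s,s',t]-g_0[s,s',t]\Delta_0(s,s')-g_1[s,s',t]\Delta_1(s,s').$$

Let $i\ne k$. By (9), the function $e_i^\dagger F(\cdot)e_k$ vanishes at $t_i$ and $t_k$, doubly if they coincide. With (20), this gives

$$e_i^\dagger\Sigma e_k=-e_i^\dagger\Delta_0(t_i,t_k)e_k,\qquad e_i^\dagger e_k=-e_i^\dagger\Delta_1(t_i,t_k)e_k. \tag{26}$$

Newton's interpolation formula and (26) then give

$$e_i^\dagger F(t)e_k/K=(t-t_i)(t-t_k)\,e_i^\dagger G_t(t_i,t_k)e_k. \tag{27}$$

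By (25) and (26), $\|E^\dagger E-I\|=O(\epsilon)\|E\|^2$, so $\|E\|^2\le2$ for small $\epsilon$. By (25) and (27), there is $\epsilon'=O(\epsilon)$ such that, on $[0,2]$,

$$E^\dagger F(t)E/K\succeq\operatorname{diag}(\tilde h_i(t)),\qquad\tilde h_i(t)=e_i^\dagger F(t)e_i/K-\epsilon'(t-t_i)^2.$$

Thus $h_i=K\|m_i\|^2\tilde h_i$ is a tangent minorant. With $\sigma_i=e_i^\dagger\Sigma e_i$, both $\tilde h_i$ and $e_i^\dagger Fe_i/K$ are within $O(\epsilon)$ of $f_{\sigma_i}$ in $C^2[0,2]$.

### Step 4: assertions 1–3

For small $\epsilon$ and large $K$, (23) shows that $h_i^\sharp$ has positive derivative at each of its zeros in $[0,\tau]$. The minorant is therefore single-crossing on $(0,\tau]$. When $c>0$, we also have $\gamma_\pm\to1$ in probability, because $\nu/K\to ay$, the function $y$ is strictly increasing, and $y(1)=c$.

*Case $c<1/2$.* Here $\tau>1$, so Lemma 2 applies to every stationary point for every $\gamma\le\tau$. This settles the case of known scale and gives $u=v$ on $[\gamma_-,\gamma_+]$.

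On that interval the $\tilde h_i$ are bounded away from zero. Each term $\min\{0,h_i^\sharp/h_i\}$ therefore has Lipschitz constant $O(1)$, whereas

$$\nu'(\gamma)\ge\frac{\nu(\gamma)}{\gamma(1+\gamma\delta_1)}\ge\frac{na}{2+4\delta_1}.$$

Since $r=o(n)$, the function $\psi$ of Lemma 3 is strictly increasing. That lemma gives strict convexity and uniqueness of the jointly stationary point.

*Case $c>1/2$.* Take a global minimizer of $J$ for $\gamma=\tau'$. By (5), each $t_i$ minimizes $t^{-a}e_i^\dagger F(t)e_i$ over $(0,\tau']$. So (24) forces $t_i<\tau$, and then $h_i^\sharp(t_i)=0$.

Single crossing on $(0,\tau]$, together with (24) on $[\tau,\tau']$, shows that $t^{-a}h_i$ has its strict minimum over $(0,\tau']$ at $t_i$. By Lemma 2, the minimizer is unique and $u(\tau')=v(\tau')$.

The same point is feasible for every $\gamma\in[\tau,\tau']$. It is thus the unique minimizer for each such $\gamma$, and

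$$v(\gamma)=v(\tau')=u(\tau')\le u(\gamma)\le v(\gamma).$$

So $u=v$ is constant on a neighborhood of 1. An unknown scale is then estimated by the minimizer $\gamma_-$ of $\phi$, which is strictly convex in $\log\gamma$. Every $t_i$ is smaller than the scale, so the estimate of $R_s$ is nonsingular.

### Step 5: spurious maxima

Let $c>1/2$, let $r$ be fixed, and let $H_0$ hold with known $\gamma=1$. On the event $F'(1)\prec aF(1)$, we have $t^{-a}F(t)\succeq F(1)$ for all $t\le1$ close to 1. By (5) and Hadamard's inequality, the ML estimate under $H_0$ is then a local minimizer of $J$. By assertion 3, it is not a global minimizer, except on an event of vanishing probability.

Let $Z_\perp\in\mathbb C^{r\times K}$ be the residual of the least-squares regression of the first $r$ rows of $[Z_P\ Z_S]$ on the last $n$ rows. Then $F(1)=Z_\perp Z_\perp^\dagger$ and $F'(1)=Z_\perp\Pi Z_\perp^\dagger$, where $\Pi$ selects the primary columns.

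The event therefore depends only on the row space of $Z_\perp$, which is uniformly distributed by unitary invariance. Its probability equals that of $bW_P-aW_S\prec0$, where $W_P$ and $W_S$ are independent standard $r\times r$ Wishart matrices with $K_P$ and $K_S$ degrees of freedom. This difference has mean zero. By the central limit theorem, the probability converges to the probability that a nondegenerate Gaussian Hermitian matrix is negative definite, which is positive. ∎
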